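# The Cost of a Small Line Search Tolerance in a Forward-Backward Algorithm with a Contraction Step

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suantai, Kankam and Cholamjiak added a relaxed contraction step to the forward-backward method with line search. Their experiments favor a tolerance $\delta$ near zero and a relaxation parameter $\gamma$ near two, although the standard complexity bound grows like $1/\delta$. We study the true dependence on $\delta$ for convex problems whose smooth part has an $L$-Lipschitz gradient, with the backtracking factor fixed. We measure the leading constant of the worst-case iteration count in the high-accuracy limit, maximized over initial trial steps $\sigma\ge 1/L$. For fixed $\gamma\le1$, this constant has exact order $\sqrt{\log(1/\delta)}$. For fixed $\gamma\in(1,2)$, it lies between two powers of $1/\delta$ whose exponents belong to $(0,1)$ and have order $(\gamma-1)^2$. In the corresponding examples, the dimension and $\sigma L$ grow as $\delta\to0$. For $2-\delta\le\gamma<2$, the order is $1/\delta$, already on a weighted LASSO problem in the plane. Without the contraction step, the constant is bounded independently of $\delta$.

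**Keywords:** convex minimization; forward-backward method; projection and contraction method; line search; lower bound

## 1. Introduction

Consider the problem

$$\min_{x\in H}F(x),\qquad F=f+g,\tag{1}$$

on a real Hilbert space $H$. We assume that $f:H\to\mathbb R$ is convex with an $L$-Lipschitz gradient, that $g$ is proper, lower semicontinuous and convex, and that $F$ attains its minimum $F_*$. Put $J(x,\alpha)=\mathrm{prox}_{\alpha g}(x-\alpha\nabla f(x))$. The following rule, a special case of one used by Tseng [1], chooses $\alpha$ without knowledge of $L$.

**Linesearch 1.** Fix $\sigma>0$, $\theta\in(0,1)$ and $\delta\in(0,\frac12)$. Let $\alpha_k$ be the largest point $\alpha$ of the grid $\{\sigma,\sigma\theta,\sigma\theta^2,\dots\}$ that satisfies

$$\alpha\|\nabla f(x^k)-\nabla f(J(x^k,\alpha))\|\le\delta\|x^k-J(x^k,\alpha)\|,\tag{2}$$

and set $y^k=J(x^k,\alpha_k)$.

Bello Cruz and Nghia [2] analyzed the simplest method based on this rule (see also [3]).

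**Algorithm 1** ([2]). From $x^0\in\mathrm{dom}\,g$, iterate $x^{k+1}=y^k$.

In 2020, Suantai, Kankam and Cholamjiak [4] added a step of the projection and contraction type [5,6].

**Algorithm 2** ([4], Algorithm 4). Fix $\gamma\in(0,2)$ and $x^0\in\mathrm{dom}\,g$. While $x^k\ne y^k$, iterate $x^{k+1}=x^k-\gamma\eta_kd_k$, where

$$d_k=x^k-y^k-\alpha_k(\nabla f(x^k)-\nabla f(y^k)),\qquad \eta_k=(1-\delta)\frac{\|x^k-y^k\|^2}{\|d_k\|^2}.$$

They proved weak convergence when the stepsizes are bounded below. In their experiments, Algorithm 2 outperformed Algorithm 1, and it improved as $\delta$ decreased and as $\gamma$ increased. The finding on $\delta$ is surprising, because a smaller tolerance makes (2) harder to pass.

To examine how far this advice holds, suppose that $x^0$ is within distance $R$ of a minimizer. Let $K$ be the first index with $F(y^K)-F_*\le\varepsilon$, and put $\kappa=LR^2/\varepsilon$. For given $\theta,\delta,\gamma$, the supremum of $K$ over all spaces, problems and starting points depends only on $\kappa$ and $\sigma L$. Denote it by $N_i(\kappa,\sigma L)$ for Algorithm $i$, and define

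$$\Lambda_i=\sup_{\sigma L\ge1}\ \limsup_{\kappa\to\infty}\frac{N_i(\kappa,\sigma L)}{\kappa},\qquad \ell=\log_2\frac1\delta .$$

Theorem 4.3 and Proposition 4.4 of [2] give $\Lambda_1\le1/(2\theta\delta)$, and the same reasoning gives $\Lambda_2=O(1/\delta)$. We know of no earlier bound for this class with a better dependence on $\delta$, and of no lower bound that grows as $\delta\to0$.

We prove the following estimates for fixed $\theta$ as $\delta\to0$.

| Method | Leading constant |
|---|---|
| Algorithm 1 | $\Lambda_1\le 11/\theta$ |
| Algorithm 2, fixed $\gamma\le1$ | $\Lambda_2=\Theta(\sqrt\ell)$ |
| Algorithm 2, fixed $\gamma\in(1,2)$ | $\delta^{-b_-}\le\Lambda_2\le O(\ell\,\delta^{-b_+})$ |
| Algorithm 2, $2-\delta\le\gamma<2$ | $\Lambda_2=\Theta(1/\delta)$ |

Here

$$b_-=\frac{(\gamma-1)^2}{10^5\log_2(4/\theta)},\qquad b_+=\min\{\gamma-1,\ 4\cdot10^4(\gamma-1)^2\}.\tag{3}$$

Thus the factor $1/\delta$ can be improved for every fixed $\gamma$, but the dependence on $\delta$ can never be removed from Algorithm 2. It is polynomial exactly when $\gamma>1$. The examples for fixed $\gamma$ use a dimension and a value of $\sigma L$ that grow as $\delta\to0$.

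Worst-case constructions are available for relaxed proximal point and gradient methods with predetermined parameters [7,8]. In our examples, the line search itself must select the bad steps. Our first example adapts the separated time scales used by Gupta, Balakrishnan and Ramdas [9] to bound the length of gradient paths of quadratics from below. The comparison in Lemma 4 is in the spirit of error estimates for discretized gradient flows [10].

Section 2 collects the tools. Section 3 treats fixed $\gamma$ and Algorithm 1, Section 4 contains the LASSO example, and Section 5 concludes.

## 2. Preliminaries

Replacing $f,g,x^0,\sigma,\varepsilon$ by $af(b\,\cdot),\,ag(b\,\cdot),\,x^0/b,\,\sigma/(ab^2),\,a\varepsilon$ divides the iterates by $b$ and preserves $K$, $\kappa$ and $\sigma L$. We always assume $\sigma L\ge1$. Write

$$r_k=x^k-y^k,\qquad e_k=\alpha_k(\nabla f(x^k)-\nabla f(y^k)),\qquad v_k=\frac{r_k-e_k}{\alpha_k}\in\partial F(y^k).$$

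Every $\alpha\le\delta/L$ passes (2). Hence

$$\alpha_k\ge\theta\delta/L,\qquad \|e_k\|\le\delta\|r_k\|\le2\delta\alpha_k\|v_k\|.\tag{4}$$

Algorithm 2 reads $x^{k+1}=x^k-t_kv_k$, where $\rho_k=\gamma\eta_k$ and $t_k=\rho_k\alpha_k$. Since $(1-\delta)^2\|r_k\|^2\le\|d_k\|^2\le(1+\delta^2)\|r_k\|^2$, we have

$$|\eta_k-1|\le2\delta,\qquad \gamma/3\le\rho_k\le4.\tag{5}$$

For Algorithm 1, put $t_k=\alpha_k$. We call $t_k$ the *duration* of step $k$ and set $T_k=\sum_{j<k}t_j$.

**Lemma 1.** *For either algorithm, there is $c_0>0$, depending only on $\gamma$ and $\delta$, such that for all $z\in\mathrm{dom}\,g$,*

$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2-2t_k(F(y^k)-F(z))-c_0\|r_k\|^2.\tag{6}$$

*For Algorithm 1, $F(x^k)$ is nonincreasing.*

**Proof.** For Algorithm 1, this is Proposition 4.1 of [2]. For Algorithm 2, expand the square and use $v_k\in\partial F(y^k)$ and $\langle d_k,r_k\rangle\ge(1-\delta)\|r_k\|^2=\eta_k\|d_k\|^2$. The coefficient of $-\|r_k\|^2$ is $\rho_k(2-\gamma)(1-\delta)\geq\gamma(2-\gamma)/6$. $\square$

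Taking a minimizer as $z$ gives

$$T_K\le R^2/(2\varepsilon),\qquad \Lambda_2\le 3/(2\gamma\theta\delta).\tag{7}$$

For a proper convex $\Phi\ge0$ and $a>0$, the Pasch–Hausdorff envelope [11] is $E_a\Phi=\inf_z\{\Phi(z)+a\|\cdot-z\|\}$. It is convex and $a$-Lipschitz, and $0\le E_a\Phi\le\Phi$. It dominates every affine minorant of $\Phi$ whose slope has norm at most $a$.

**Lemma 2.** *Let $\Psi=E_a\Phi$ and $v\in\partial\Phi(y)$. If $\|v\|\le a$, then $v\in\partial\Psi(y)$. If $\|v\|>a$, then for each $r'\in H$ there are $q$ with $\|q\|=a$ and $\xi\in[0,2a]$ such that*

$$\langle q,v\rangle\ge a^2+\tfrac{\xi}{2}(\|v\|-a),\qquad \Psi(y+r)-\Psi(y+r')\ge\langle q,r-r'\rangle-\xi\|r'\|\quad(r\in H).$$

*In particular, $q\in\partial\Psi(y)$ when $r'=0$.*

**Proof.** The first claim follows from the minorant property. For the second, take $q'\in\partial\Psi(y+r')$. Let $q$ be the last point of the segment $[q',v]$ with norm at most $a$, and put $\xi=\|q-q'\|$.

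With $c=\Psi(y+r')-\langle q',r'\rangle$, both $c+\langle q',\cdot-y\rangle$ and $c+\langle v,\cdot-y\rangle$ are minorants of $\Phi$. Therefore $c+\langle q,\cdot-y\rangle\le\Psi$, which gives the second inequality.

Let $\nu=(v-q)/\|v-q\|$. Then $\langle q,\nu\rangle\ge\xi/2$: for $\xi>0$ this follows from $\|q-\xi\nu\|\le\|q\|$, and for $\xi=0$ from the choice of $q$. Now use $\langle q,v\rangle=a^2+\|v-q\|\langle q,\nu\rangle$. $\square$

**Lemma 3.** *Let $\Phi(w)$ be an objective as in (1), with $L\ge1$. Suppose that a run of Algorithm 2 on $u+\Phi(w)$, $u\in\mathbb R$, satisfies $\limsup_k T_k/k\le\bar t$. Then $\Lambda_2\ge1/(4L\bar t)$.*

**Proof.** Replace the term $u$ either by $|u|$, placed in $g$, or by a function with derivative $\min\{u_+,1\}$, placed in $f$. Start at $u^0=U$ and put $\varepsilon=U/2$. While $u^k=U-T_k\ge U/2+\sigma+1$, the run is unchanged and $F(y^k)-F_*>\varepsilon$. As $U\to\infty$, we get $\kappa=(2+o(1))LU$ and $K\ge(1-o(1))U/(2\bar t)$. $\square$

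## 3. Main Results

We begin with the lower bounds. Both come from periodic orbits in which one step of size $\sigma$ is followed by many short steps.

**Theorem 1.** *Fix $\theta\in(0,1)$ and $\gamma\in(0,2)$. There is $c>0$ such that $\Lambda_2\ge c\sqrt\ell$ for all sufficiently small $\delta$.*

**Proof.** Asymptotic notation refers to $\delta\to0$. Put

$$\sigma=\delta^{-1/2},\quad m=\lfloor\ell/8\rfloor,\quad s_j=2^j\delta^{1/4},\quad \beta=\gamma\theta/20,\quad D=\gamma\sqrt\delta,\quad B=\beta D/\sqrt m .$$

For $w=(w_0,\dots,w_m)$, run Algorithm 2 with

$$f=\tfrac12\|w\|^2,\qquad g=u+s_0w_0+\sum_{j=1}^ms_j(w_j-B)_+,\qquad w^0=(2D,2B,\dots,2B).$$

*Step 1: the short steps.* Let $0\le w\le w^0$ coordinatewise, and let $y$ be the $w$-part of the trial point with stepsize $\alpha$. Then $w_j-y_j=\alpha(w_j+\lambda_j)$, where $\lambda_0=s_0$. For $j\ge1$, we have $\lambda_j\in[0,s_j]$, with $\lambda_j=s_j$ if $y_j>B$ and $\lambda_j=0$ if $y_j<B$.

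The test is $\|w-y\|\le\delta(1+\|w-y\|^2/\alpha^2)^{1/2}$, and $\|w-y\|/\alpha=o(1)$. So it passes if $\|w-y\|\le\delta$ and fails if $\|w-y\|\ge(1+\beta)\delta$. In particular $\alpha_k\le2\delta/s_0$, and

$$w^k-w^{k+1}=\rho_k(1-\alpha_k)(w^k-y)=(\gamma+o(1))(w^k-y).$$

Let $n$ be the first index with $\|w^0-w^n\|\ge(1-\beta)D$. Each step moves $w$ by at most $4\delta$, and it lowers a coordinate $w_j\le B$, $j\geq1$, by at most $t_kw_j$. By induction, the coordinates decrease and stay positive up to step $n$, and $n$ is finite. Moreover,

$$\|w^0-w^n\|=(1-\beta+o(1))D,\qquad w_0^0-w_0^n\ge(1-3\beta)D .$$

Since $w_0^k-w_0^{k+1}=(1+o(1))s_0t_k$, we get $D/(2s_0)\le T_n\le2D/s_0=o(1)$. It follows that $w_j^n\ge B/2$ for all $j$.

If $j\ge1$ and $T_k\le B/(4s_j)$, then $w_j^k\ge3B/2$. Hence $\lambda_j=s_j$ and $t_k\le8\delta/s_j$. Each of the $m$ disjoint intervals $(B/(8s_j),B/(4s_j)]$ therefore contains at least $B/(64\delta)-1$ of the numbers $T_k$, $k<n$. Thus

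$$n\ge\beta\gamma\sigma\sqrt m/128.\tag{8}$$

*Step 2: the last short step.* Fix $j\geq1$ and consider the steps that start with $w_j>B$. Those with $y_j>B$ have total duration at most $2B/s_0$. Each of the others multiplies $w_j-B$ by at most $1-\gamma/2$ and lowers it by at least $\gamma\theta\delta B/2$, so there are $O(\ell)$ of them. The total duration of both kinds is $o(D/s_0)$. Hence $w_j^{n-1}\le B$.

Consequently, every trial at step $n-1$ has $\|w-y\|=(1+o(1))\alpha s_0$. Since $\alpha_{n-1}/\theta$ was rejected,

$$w_0^{n-1}-w_0^n\ge(1-o(1))\gamma\theta\delta\ge6\beta\delta.\tag{9}$$

*Step 3: closing the orbit.* Let $\nu=(w^0-w^n)/\|w^0-w^n\|$. Then $\nu_0\ge1-3\beta$ and $\nu_j\ge B/D$ for $j\geq1$. For $r\in[0,\delta]$, a step of size $\sigma$ from $w^n$ with trial point $b=w^n-r\nu$ moves $w$ along $\nu$ by

$$\gamma(1-\delta)\frac{\sigma^2+r^2}{\sigma^2+(\sigma-1)^2r^2}(\sigma-1)r=(1+o(1))\frac{Dr}{\delta}.$$

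By continuity, some $r=(1-\beta+o(1))\delta$ makes this step end exactly at $w^0$. Add the indicator of $\{w\ge b\}$ to $g$. This replaces each trial point $y$ by $\max\{y,b\}$.

The first $n$ steps are unchanged. Indeed, (9) gives $w_0^k-b_0\ge(1+\beta)\delta$ for $k<n$. Also, for $j\ge1$ and $\alpha\le2\delta/s_0$,

$$y_j\ge\min\{B,(1-\alpha)w^k_j\}\geq w_j^n-4B\delta^{3/4}\ge b_j .$$

So a trial affected by the constraint has $y_0<b_0$ or $\alpha>2\delta/s_0$. It moves coordinate $0$ by at least $(1+\beta)\delta$, with or without the constraint, and is rejected in both problems.

At step $n$, the trial point for $\sigma$ is $b$, because $(1-\sigma)w^n\le0\le b$. It is accepted since $r\le\delta$. The sequence $(w^k)$ thus has period $n+1$, and one period lasts at most $5\sigma$. Lemma 3 and (8) finish the proof. $\square$

For $\gamma>1$, an iterate can overshoot its trial point. In the next example, each overshoot starts $m$ smaller motions in orthogonal directions, and these overshoot in turn.

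**Theorem 2.** *Fix $\theta\in(0,1)$ and $\gamma\in(1,2)$. Then $\Lambda_2\ge\delta^{-b_-}$ for all sufficiently small $\delta$. This holds already for finite-dimensional problems with $g=0$.*

**Proof.** Put $c=(\gamma-1)/2$, and take $\delta$ so small that $\rho:=\gamma(1-\delta)\ge1+c$. Let $Q$ be the least power of $1/\theta$ with $Q\ge4$, and set

$$\omega=\min\Big\{\frac c2,\frac1\theta-1\Big\},\quad m=\Big\lceil\frac{2500}{c^2}\Big\rceil,\quad \beta=\frac1{4\sqrt m},\quad n=\Big\lfloor\frac{\ell}{4m\log_2Q}\Big\rfloor,\quad M=\Big\lfloor\frac1{5\delta}\Big\rfloor .$$

When $g=0$, the test is $\|\nabla f(x)-\nabla f(y)\|\le\delta\|\nabla f(x)\|$. If the two gradients have equal norms, then $\rho_k=\rho$. We first prescribe an orbit and then fit $f$ to it.

*Step 1: the orbit.* Take a tree with root $o$. Each node $G$ of depth $|G|<n$ has children $G1,\dots,Gm$, and each node of depth $n$ has one child, a leaf. The adjacency matrix $A$ has norm at most $2\sqrt m$. Hence there are unit vectors $\nu_G$ with Gram matrix $I-\beta A$, whose eigenvalues lie in $[\frac12,\frac32]$.

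Put $D_G=(m/2)^{n+1-|G|}$. Each non-leaf node owns one step, with stepsize $a_G$ and speed $s_G=D_G/a_G$, where

$$a_o=D_o/(5\delta),\qquad a_{Gj}=Q^{j-2m}a_G .$$

Since $1\le s_{Gj}/s_G\le Q^{2m}$, we have $5\delta\le s_G\le5\sqrt\delta$ and $a_G\ge1/(5\sqrt\delta)$. Let $\sigma$ be the least number $a_o\theta^{-j}$, $j\in\mathbb N$, that is at least $25a_o$. Then every $a_G$ lies on the grid.

Each leaf owns $M$ consecutive steps, labeled $i=M,\dots,1$. Step $i$ has speed $5\delta i$, and its stepsize is the grid point in $(\theta/i,1/i]$.

List all stepsizes $\alpha_0,\dots,\alpha_{N-1}$ in depth-first order, with each node before its children. A node is *active* from just after its parent's step until the end of its own last step; the root is active at step $0$. While waiting for its turn, it has the speed of its own step. Let $V_k$ be the sum of the $\nu_G$ over the active nodes, each multiplied by its current speed. Define

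$$w^0=0,\qquad w^{k+1}=w^k-\rho\alpha_kV_k .$$

Simultaneously active nodes are not adjacent, so their vectors are orthonormal. There are at most $mn+1$ of them, including at most one leaf. Hence $\|V_k\|^2\le2$ for small $\delta$.

A leaf's steps have total duration at most $2(1+\ln M)$. By induction, the subtree of a non-leaf node $G$ has total duration at most $3a_G$. Its waiting time is therefore at most $3a_G/(Q-1)\le a_G$. Consequently, for every node, $\xi_G=\langle\nu_G,w\rangle$ falls by at most $3D_G$ while $G$ is active. Before and after that period, $\xi_G$ is nondecreasing along the polygonal path.

*Step 2: a convex function with these gradients.* Define a convex function $h_G\geq0$ as follows. For each step $k$ owned by $G$, let $\alpha$ run from $\alpha_k$ to $(1+\omega)\alpha_k$. On the corresponding values of $\xi_G(w^k-\alpha V_k)$, the derivative $h_G'$ passes linearly from the current speed to the next one, or to $0$ after the last step. Elsewhere $h_G'$ is locally constant. It is nondecreasing and $1/(\omega\theta)$-Lipschitz. Put $h(w)=\sum_Gh_G(\xi_G(w))$. We claim that

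$$\nabla h(w^k)=\nabla h(w^k-\alpha_kV_k)=V_k\quad(k<N),\qquad\nabla h(w^N)=0.\tag{10}$$

Active nodes contribute their speeds by construction, so we check the inactive ones.

Before $G$ is activated, $\xi_G$ at the points in (10) is at most its value at the parent's trial point. From that point to the activation, $\xi_G$ rises by at least $\beta c(m/2)D_G\ge3D_G$. So these earlier values are no higher than the value at the end of the activity of $G$, where $h_G'=0$.

A non-leaf node ends its activity at least $(c-\omega)D_G\ge cD_G/2$ below the region $h_G'>0$. Its children later raise $\xi_G$ by at most $\beta m\cdot3(2/m)D_G=6\beta D_G<cD_G/2$. For a leaf, $\xi_G$ stays constant afterwards. This proves (10).

At any grid point $\alpha>\alpha_k$, the derivative $h_G'$ of the owner of step $k$ has dropped by at least $5\delta$. The lower bound on the Gram matrix gives

$$\|\nabla h(w^k-\alpha V_k)-V_k\|\ge5\delta/\sqrt2>3\delta.\tag{11}$$

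*Step 3: closing the orbit.* Let $W=w^N$, and let $T\le3a_o$ be the total duration. Each point of the path equals $-\sum_G\lambda_G\nu_G$ with $0\le\lambda_G\le3D_G$. The non-root part has squared norm at most $\frac{27}2D_o^2\sum_{i\ge1}(4/m)^i\le D_o^2/100$. Also $\lambda_o\le\rho D_o$, with equality at $W$. Hence

$$0<\|W\|\le11\delta a_o,\qquad \|w\|\le\tfrac54\|W\|\ \text{ on the path}.$$

Put $s=\|W\|/\sqrt{\rho^2\sigma^2-T^2}\le\delta/2$. Add a scalar variable $z$ that starts at $0$ and falls with speed $s$. Define

$$P=\frac{(W,-sT)}{\rho\sigma},\qquad Z=P-(0,s),\qquad \pi(w,z)=\langle Z,(w-W,\,z+sT)\rangle .$$

Then $\|P\|=s$, $\|Z\|\le2s\le\delta$, and the last entry of $Z$ is at most $-s$. On the path, $\pi\le\|W\|^2/(4\rho\sigma)\le\sigma s^2/2$. On the other hand, $\pi(W,-sT-\sigma s)\ge\sigma s^2$.

Let $\psi\geq0$ have derivative $0$ below $\sigma s^2/2$, derivative $1$ above $\sigma s^2$, and affine derivative in between. Set

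$$f(u,w,z)=u+h(w)+sz+\psi(\pi(w,z)).$$

For $k<N$, we have $\|\nabla f(x^k)\|\le2$. By (10), $\alpha_k$ is accepted and $\rho_k=\rho$. By (11) and $\|Z\|\le\delta$, every larger grid point is rejected.

At step $N$, the gradient is $(1,0,s)$, and the gradient at the trial point for $\sigma$ is $(1,P)$. They have equal norms and differ by at most $\delta$. So $\sigma$ is accepted, and $(w,z)$ moves to $(W,-sT)-\rho\sigma P=0$. The orbit is periodic in $(w,z)$.

Finally, add half the squared distance from $(w,z)$ to a ball containing all iterates and trial points. This leaves the run unchanged and makes $f-u$ coercive in $(w,z)$. We may take $L=3/(2\omega\theta)+2$. One period has at least $m^nM$ steps and duration $O(a_o)$, so the mean duration is $O(2^{-n})$. Since $2^n\ge\frac12\delta^{-2b_-}$, Lemma 3 gives the result. $\square$

We turn to the upper bounds. For the rest of this section, $L=1$, $R=\varepsilon=\kappa$, and $\sigma,\theta,\delta,\gamma$ are fixed. In the lemmas and proofs below, $O$ and $o$ refer to $\kappa\to\infty$, uniformly over problems. Put $\lambda=\kappa^{0.6}$. We first show that most of a run is nearly straight.

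**Lemma 4.** *For either algorithm, all but $o(\kappa)$ of the indices $k<K$ can be partitioned into intervals $\mathcal W$, called windows, with the following property. Each $\mathcal W$ is the middle one of three consecutive intervals of duration $\lambda+O(1)$, whose union we denote by $[i,j]$. After a rescaling that preserves $L$ and the stepsizes, there are points $z^k$ and a unit vector $p\in\partial F(z^i)$ such that*

$$\phi(z^k)+\|z^k-z^i+(T_k-T_i)p\|+\|x^k-z^k\|+\|r_k\|=o(\lambda)\qquad(i\le k\le j),\tag{12}$$

*where $\phi=F-F(z^i)-\langle p,\cdot-z^i\rangle\ge0$.*

**Proof.** We may assume $K>\kappa^{0.9}$. By (6), some $k_0\le\kappa^{0.9}$ satisfies $F(y^{k_0})-F_*+\|r_{k_0}\|^2=O(\kappa^{1.1})$. Define

$$z^{k_0}=y^{k_0},\qquad z^{k+1}=\mathrm{prox}_{t_kF}(z^k)=z^k-t_kp_{k+1},\qquad p_{k+1}\in\partial F(z^{k+1}).$$

By monotonicity, $\|p_k\|$ is nonincreasing, and $z^k$ stays within $2\kappa$ of a minimizer. Also $F(z^{k+1})\le F(z^k)-t_k\|p_{k+1}\|^2$, so $\sum t_k\|p_{k+1}\|^2=O(\kappa^{1.1})$. Inequality (6) with $z=z^{k+1}$, together with the subgradient inequality at $z^{k+1}$, yields

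$$\|x^{k+1}-z^{k+1}\|^2-\|x^k-z^k\|^2\le2t_k\langle p_{k+1},r_k\rangle-c_0\|r_k\|^2\le\frac{2t_k^2}{c_0}\|p_{k+1}\|^2-\frac{c_0}2\|r_k\|^2 .$$

Therefore $\|x^k-z^k\|+\|r_k\|=O(\kappa^{0.55})$ for $k_0\le k<K$.

By (7), the indices split into $O(\kappa^{0.4})$ intervals of duration $\lambda+O(1)$, the last possibly shorter. Discard the first, the last two, and those with $T_i<T_{k_0}+\kappa^{0.9}$. For the rest, $\|p_i\|^2=O(\kappa^{0.2})$. Hence only $O(\kappa^{0.3})$ of them have $\|p_i\|^2-\|p_j\|^2>\kappa^{-0.1}$, and we discard these too. In total, $O(\kappa^{0.9})$ indices are lost.

For a remaining interval, put $p=p_i$. Then

$$\phi(z^{k+1})-\phi(z^k)\le\tfrac{t_k}2\big(\|p\|^2-\|p_{k+1}\|^2-\|p-p_{k+1}\|^2\big).$$

Summing shows that $\phi(z^k)$ and $\sum_{k=i}^{j-1} t_k\|p-p_{k+1}\|^2$ are $o(\lambda)$. The Cauchy–Schwarz inequality now gives (12).

If $\|p\|<1/4$, then $F(z^i)-F_*\le\kappa/2$. Summing (6) with $z=z^i$ would give $(T_j-T_i)\kappa=O(\kappa^{1.1})$, which is false. So $\|p\|\ge1/4$, and passing to $\|p\|^{-2}F(\|p\|\,\cdot)$ normalizes $p$ and preserves (12). $\square$

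In a window, write $\bar v_k=v_k-p\in\partial\phi(y^k)$ and $h_k=\|\bar v_k\|$. By (4), $\|e_k\|\le2\delta\alpha_k(1+h_k)$.

**Lemma 5.** *Let $k\in\mathcal W$ and $\|y-x^k\|=o(\lambda)$. For large $\kappa$, the following hold.*

- *(i) If $v\in\partial F(y)$, then $|\langle v-p,p\rangle|\le o(1)(1+\|v-p\|)$.*
- *(ii) If $\Psi$ is convex and $O(1)$-Lipschitz with $0\le\Psi\le O(1)\phi$, then $\Psi(y)=o(\lambda)$, and $\Psi(y+tp)-\Psi(y)=o(1)$ for $t=O(1)$.*
- *(iii) $\alpha_k(\min\{h_k,1\}+4\delta)\ge\theta\delta/2$.*

**Proof.** By (12), $z^i=y+\lambda'p+o(\lambda)$ and $z^j=y-\lambda''p+o(\lambda)$ with $\lambda',\lambda''\in[\lambda,2\lambda]$. For $z\in\{z^i,z^j\}$, we have $\langle v-p,z-y\rangle\le\phi(z)=o(\lambda)$, which gives (i). The nonnegative convex function $t\mapsto\Psi(y+tp)$ is $o(\lambda)$ at both ends of $[-\lambda'',\lambda']$, which gives (ii).

Claim (iii) is immediate if $\alpha_k=\sigma$ or $h_k>1$. Otherwise, put $x=x^k$, $y=y^k$, $G=(x-y)/\alpha_k$ and $\Delta=\nabla f(x)-\nabla f(y)$. Define $\hat y,\hat G,\hat\Delta$ in the same way for the rejected stepsize $\hat\alpha=\alpha_k/\theta$. Monotonicity of $\partial g$ gives

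$$\langle G-\hat G,\hat G-\theta G\rangle\ge0.\tag{13}$$

Thus $(\|\hat G\|-\|G\|)(\|\hat G\|-\theta\|G\|)\le0$, so $\|\hat G\|\le\|G\|\le4$, and $\Delta,\hat\Delta$ are bounded as well. For $z\in\{z^i,z^j\}$, convexity and (i) give

$$\langle\Delta,z-x\rangle\le f(z)-f(y)-\langle\nabla f(y),z-y\rangle\le\phi(z)-\phi(y)-\langle\bar v_k,z-y\rangle\le o(\lambda).$$

Hence $\langle\Delta,p\rangle=o(1)$ and, by (i), $\langle G-p,p\rangle=o(1)$. The same holds for $\hat\Delta$ and $\hat G$.

It follows that (13) holds, up to $o(1)$, with $G-p$ and $\hat G-p$ in place of $G$ and $\hat G$. As above, $\|\hat G-p\|\le\|G-p\|+o(1)\le h_k+4\delta+o(1)$. By the Baillon–Haddad theorem ([11], Corollary 18.16),

$$\|\hat\Delta\|^2\le\hat\alpha\langle\hat\Delta,\hat G\rangle\le\hat\alpha\|\hat\Delta\|(h_k+4\delta)+o(1).$$

Rejection means $\|\hat\Delta\|>\delta\|\hat G\|\ge\delta-o(1)$, and (iii) follows. $\square$

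**Theorem 3.** *For all $\theta\in(0,1)$ and $\delta\in(0,\frac12)$, we have $\Lambda_1\le11/\theta$.*

**Proof.** Since $\Lambda_1\le1/(2\theta\delta)$, we may assume $\delta\le1/8$. For $k\in\mathcal W$ and large $\kappa$, Lemma 5(i) gives

$$\phi(x^k)-\phi(x^{k+1})\ge\langle\bar v_k,\alpha_k\bar v_k+\alpha_kp+e_k\rangle\ge\alpha_k\big(\tfrac34h_k^2-3\delta h_k-\delta^2\big)\ge\alpha_k\delta(h_k-7\delta).$$

Let $n=\min\mathcal W$. For a fixed $\omega\in(0,1)$, choose $l\in[i,n)$ with $T_n-T_l=\omega\lambda+O(1)$. Lemma 1 gives

$$F(x^n)-F(z^l)\le\frac{\|x^l-z^l\|^2}{2(T_n-T_l)}=o(\lambda).$$

By (12), $\phi(x^n)\le\omega\lambda+o(\lambda)$. As $\omega$ is arbitrary, $\phi(x^n)=o(\lambda)$.

Summing over $\mathcal W$ now yields $\sum\alpha_kh_k\le(7\delta+o(1))\sum\alpha_k$. By Lemma 5(iii), $|\mathcal W|\le(22/\theta+o(1))\sum\alpha_k$. Add these bounds over all windows and use $T_K\le\kappa/2$. $\square$

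For Algorithm 2, $\phi(x^k)$ may be infinite, so we work with envelopes of $\phi$ instead.

**Theorem 4.** *Fix $\theta\in(0,1)$ and $\gamma\in(0,2)$. There is $C>0$ such that, for all sufficiently small $\delta$,*

$$\Lambda_2\le C\sqrt\ell\quad\text{if }\gamma\le1,\qquad\qquad\Lambda_2\le C\ell\,\delta^{-b_+}\quad\text{if }\gamma>1 .$$

**Proof.** Fix a window. With all sums taken over it, put

$$\chi=(\gamma-1)_++8\delta,\quad\beta_k=\alpha_k\min\{\rho_k,1\},\quad T=\sum t_k,\quad I(s)=\sum\beta_k\min\{h_k,s\}.$$

We may assume $\chi\le1$. Clearly $I(\delta)\le\delta T$. By Lemma 5(iii) and (5),

$$|\mathcal W|\le\frac6{\gamma\theta\delta}\big(I(1)+4\delta T\big).\tag{14}$$

*Step 1: a telescoping inequality.* Let $c_k=(\rho_k-1)_+\le\chi-4\delta$, and set $\bar r_k=\alpha_k\bar v_k+e_k$ and $r_k'=-c_k\alpha_k\bar v_k+e_k$. For $\Psi$ as in Lemma 5(ii), define

$$\Gamma_k=\big(\Psi(y^k+\bar r_k)-\Psi(y^k+r_k')\big)/\alpha_k .$$

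The two arguments differ from $x^k$ and $x^k-(1+c_k)\alpha_kv_k$ by bounded multiples of $p$. Lemma 5(ii), and convexity when $\rho_k<1$, give $\Psi(x^k)-\Psi(x^{k+1})\ge\beta_k\Gamma_k-o(1)$. Since $|\mathcal W|=O(\lambda)$,

$$\sum\beta_k\Gamma_k\le o(T).\tag{15}$$

Below we drop the index $k$ and take $s\in[\delta,1]$.

*Step 2: one envelope.* Let $\Psi=E_s\phi$. If $h\le s$, then $\bar v\in\partial\Psi(y)$, so $\Gamma\ge-s(\|e\|+\|r'\|)/\alpha\geq-s(ch+8\delta)$. If $h>s$, then Lemma 2, $c+4\delta\le1$ and $\xi\le2s$ give

$$\Gamma\ge(1+c)\big(s^2+\tfrac\xi2(h-s)\big)-\xi\big((c+2\delta)h+2\delta\big)\ge(1-c)s^2-8\delta s .$$

Thus (15) yields $sI'(s)\le\chi I(s)+9\delta T$ for almost every $s\in[\delta,1]$. Integrating the derivative of $s^{-\chi}I(s)$, we obtain

$$I(1)\le10\,\ell\,\delta^{1-\chi}T.\tag{16}$$

*Step 3: nested envelopes.* Let $m\ge1$ be an integer with $96\chi\sqrt m\le1$. Put $s_j=2^{j-1}s$ and $S=2^ms$, and define

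$$\Psi_0=0,\qquad\Psi_j=E_{\sqrt j}\Big(\Psi_{j-1}+\frac{\phi}{s_j}\Big)\ \ (1\le j\le m),\qquad\Psi=E_{2\sqrt m}\Big(\Psi_m+\frac{\sqrt m}{S}\phi\Big).$$

Starting from $q_0=0$, apply Lemma 2 with $r'=0$ to the subgradient $q_{j-1}+\bar v/s_j$. This gives $q_j\in\partial\Psi_j(y)$ with

$$\langle q_j,\bar v\rangle=\langle q_{j-1},\bar v\rangle+\frac{h^2}{s_j}\qquad\text{or}\qquad\langle q_j,\bar v\rangle\ge s_j\big(j-\sqrt{j(j-1)}\big)\ge\frac{s_j}2 .$$

These products are nonnegative. If $h\ge s_l$, they are at least $s_l/2$ for all $j\ge l$. One more application gives $q\in\partial\Psi(y)$ with $\langle q,\bar v\rangle\ge\min\{\langle q_m,\bar v\rangle,2\sqrt mS\}$. Hence

$$\langle q,\bar v\rangle\ge\tfrac14\big(\min\{h,S\}-\min\{h,s\}\big).$$

As $\Psi$ is $2\sqrt m$-Lipschitz, $\Gamma\ge\langle q,\bar v\rangle-2\sqrt m(\chi h+4\delta)$. For $h\le6S$, this implies

$$\Gamma\ge\tfrac18\min\{h,S\}-\tfrac14\min\{h,s\}-8\sqrt m\,\delta.\tag{17}$$

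For $h>6S$, the norm of $q_m+\sqrt m\,\bar v/S$ exceeds $2\sqrt m$ by at least $\sqrt m\,h/(2S)$. Apply Lemma 2 to this subgradient, now with the actual $r'$. The resulting $q$ and $\xi$ satisfy $\langle q,\bar v\rangle\ge2\sqrt mS+\xi h/4$. Since $\|r'\|\le\alpha(\chi h+2\delta)\le\alpha h/4$, we get $\Gamma\ge2\sqrt mS$. So (17) holds in this case too.

By (15) and (17), $I(2^ms)\le2I(s)+65\sqrt m\,\delta T$. Starting at $s=\delta$ and iterating,

$$I(1)\le66\sqrt m\;2^{\lceil\ell/m\rceil}\,\delta T .$$

If $\chi\le1/96$, choose $m=\min\{\lceil\ell\rceil,\lfloor(96\chi)^{-2}\rfloor\}$. Then $\lceil\ell/m\rceil\le1+2(96\chi)^2\ell$, and $\chi^2\le2(\gamma-1)_+^2+128\delta^2$. Since $\delta^2\ell$ is bounded, there is an absolute constant $C'$ with

$$I(1)\le C'\sqrt\ell\;\delta^{\,1-4\cdot10^4(\gamma-1)_+^2}\,T.\tag{18}$$

Insert (18) into (14) if $\gamma-1\le1/40000$. Otherwise insert (16), noting that $\delta^{-8\delta}$ is bounded. Summing over the windows and using $T_K\le\kappa/2$ proves the theorem. $\square$

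## 4. A LASSO Example

The experiments in [4] concern LASSO problems. We now follow their two recommendations, $\delta\to0$ and $\gamma\to2$, at the same time.

**Theorem 5.** *Fix $\theta\in(0,1)$. For $2-\delta\le\gamma<2$, we have $\Lambda_2=\Theta(1/\delta)$ as $\delta\to0$. The lower bound is attained on*

$$f(u,w)=\tfrac12w^2,\qquad g(u,w)=|u|+M|w|,\qquad(u,w)\in\mathbb R^2,$$

*with $M$ and $\sigma$ depending only on $\theta$.*

**Proof.** The upper bound is (7). For the lower bound, choose $\sigma$ so that $\{\sigma\theta^i:i\in\mathbb Z\}$ avoids $\frac12$ and $1$. Let $\mu\in(0,\frac12]$ be at most the distance of this set from those two points. Multiplying $\sigma$ by a power of $1/\theta$, we may assume $\sigma\ge2/\mu$. Put $M=8\sigma^2/\theta$, $w^0=2\delta$ and $\zeta_k=|w^k|/\delta$. As in Lemma 3, replace $|u|$ by $u$. Constants below depend only on $\theta$.

While $\zeta_k\le8\sigma$, every trial point with $\alpha\ge\theta\delta$ has $w$-coordinate zero. The test and the update become

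$$\zeta_k^2(\alpha^2-\delta^2)\le\alpha^2,\qquad w^{k+1}=\big(1-\rho_k(1-\alpha_k)\big)w^k=\big(2\alpha_k-1+O(\delta)\big)w^k.\tag{19}$$

Call a step *short* if $\alpha_k<1$ and *long* if $\alpha_k>1$. For a short step, $\eta_k\|d_k\|^2\le\langle d_k,r_k\rangle\le\|d_k\|^2/(1-\alpha_k)$, so $\zeta$ does not increase. A long step requires $\zeta_k\le2$. Hence $\zeta_k\le8\sigma$ for all $k$, and (19) always applies.

Every step with $\alpha_k<\sigma$ starts from $\zeta_k>1$. By (19), a short step therefore ends with $\zeta\ge\mu$, and a long step with $\alpha_k<\sigma$ ends with $\zeta\ge1+\mu$. A step of size $\sigma$ multiplies $\zeta$ by at least $2/\mu$. So $\zeta_k\ge\mu$ always, and every long step ends with $\zeta\ge1+\mu$.

While $\zeta_k\ge1+\mu/2$, (19) gives $\alpha_k=O(\delta)$ and $\zeta_{k+1}\ge(1-O(\delta))\zeta_k$. Thus only $O(1+\delta n)$ of the first $n$ steps are long.

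A long step increases $\ln\zeta$ by $O(1)$. A short step changes it by at most $-2\mu\alpha_k+O(\delta)$. Since $\zeta_n\ge\mu$, summing gives $\sum_{k<n}\alpha_k=O(1+\delta n)$. Lemma 3 applies with $\bar t=O(\delta)$. $\square$

## 5. Conclusions

For problems with a Lipschitz gradient, in the high-accuracy limit, the worst-case constant of the forward-backward method stays bounded as the tolerance tends to zero. With the contraction step, it grows like $\sqrt{\log(1/\delta)}$ for fixed $\gamma\le1$, polynomially in $1/\delta$ for fixed $\gamma>1$, and like $1/\delta$ for $\gamma\ge2-\delta$. By Theorem 3, our examples make Algorithm 2 slower than Algorithm 1, with identical line search parameters, by a factor that is unbounded as $\delta\to0$.

These are worst-case statements and do not contradict the experiments in [4]. For $1<\gamma<2$, we have determined the exponent only up to constant factors, and the constants in (3) are far apart. Its exact value remains open.
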